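# A SHORT PROOF OF THE VARIANCE LIMITS OF THE GENERALIZED NORMAL DISTRIBUTION IN THE SPACE OF SPD MATRICES

Claude

*Autonomous unpublished manuscript*

**Keywords**

Generalized normal distribution; Space of symmetric positive definite matrices; Karcher variance; Riemannian geometry

**Abstract.** Cheng and Vemuri built a recursive filter on the space $P_n$ of $n\times n$ symmetric positive definite (SPD) matrices, using a generalized normal distribution with a scalar spread parameter $\omega$ as the noise model. They showed that, for fixed $n$, its variance divided by $\omega^2$ tends to $n(n+1)/2$ as $\omega\to0$, and its variance divided by $\omega^4$ tends to $(n^3-n)/12$ as $\omega\to\infty$. We derive both limits, and the finiteness of the normalization factor, from one change of variables. It turns the distribution of the ordered log-eigenvalues into a standard Gaussian multiplied by a weight between $0$ and $1$, after which each limit follows by dominated convergence. Short proofs of the other theorems of their paper are also included.

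## 1. Introduction

Covariance descriptors and diffusion tensors take values in $P_n$, the manifold of real $n\times n$ SPD matrices. A natural noise model for such data has a density proportional to $\exp(-\mathrm{dist}^2(\mathbf X,\mathbf M)/2\omega^2)$, where dist is the $GL$-invariant distance. This model was studied for small $\omega$ in [9]. In [5], Cheng and Vemuri treated every $\omega>0$ and used the model for video tracking. The hardest part of their analysis is the behavior of the variance, in particular its growth like $\omega^4$ [5, Theorem 2.5]. We take this result, together with its small-$\omega$ companion [5, Theorem 2.4], as the main theorem to be reproved.

The proofs in [5] expand a Vandermonde determinant into $n!$ terms. For small $\omega$, the sum is Taylor expanded to order $n(n-1)/2$ and compared with the Gaussian Orthogonal Ensemble. For large $\omega$, the density is trapped between two Gaussian mixtures, one of which has signed weights. An extremal property of the exponents of a polynomial is then needed to locate the dominant terms.

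Later work has focused on the normalization factor. In [10] it is written as an integral of a product of hyperbolic sines, and in [11] it is evaluated by Pfaffians. The closest precedent for our argument is [11, Section 2.4], which discusses both limits of this factor. For large $\omega$, it is remarked there that one should order the variables before looking for a saddle point. That route is not carried out, and a growth rate is quoted from work based on [2]. Ordering the variables and completing a square is indeed the classical treatment of the one-dimensional Coulomb gas [2]. Extracting the leading exponential from the volume density is likewise standard in the study of heat kernels on symmetric spaces [1].

In this paper, we apply these two devices exactly, with no approximation of the hyperbolic sines. The result is one formula, valid for all $n$ and $\omega$, from which both variance limits can be read off. Apart from the basic geometry of $P_n$, the only cited input is the Jacobian of the spectral decomposition, which is also the starting point in [5].

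Section 2 derives the formula and states the theorems on the distribution. Section 3 states the convexity theorem for the tracking energy, and Section 4 compares the arguments. The theorems are proved in the appendices. Theorems 2.1 through 3.1 and Corollary 2.2 carry the same numbers as in [5].

## 2. The Generalized Normal Distribution on $P_n$

### 2.1. Geometry and Invariant Measure

Throughout, $n\ge1$ is fixed and $m=n(n-1)/2$. We use the following standard facts [3, 10]. The metric $\|\mathbf U\|_{\mathbf X}^2=\mathrm{tr}(\mathbf X^{-1}\mathbf U\mathbf X^{-1}\mathbf U)$ induces the distance

$$\mathrm{dist}^2(\mathbf X,\mathbf Y)=\mathrm{tr}\log^2(\mathbf X^{-1}\mathbf Y).$$

Any two points are joined by a unique geodesic, and the geodesic from $\mathbf I$ to $\mathbf X$ is $t\mapsto\mathbf X^t$. The congruences $\mathbf X\mapsto\mathbf g\mathbf X\mathbf g^t$, $\mathbf g\in GL(n)$, act transitively. Congruences and the inversion $\mathbf X\mapsto\mathbf X^{-1}$ preserve both the metric and the measure

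$$[d\mathbf X]=(\det\mathbf X)^{-(n+1)/2}\prod_{i\le j}dx_{ij}.$$

The eigenvalue map sends $\prod_{i\le j}dx_{ij}$ to the measure $c_n\prod_{i<j}(\lambda_j-\lambda_i)\,d\lambda$ on $\{0<\lambda_1<\dots<\lambda_n\}$, where $0<c_n<\infty$ [8, Theorem 3.2.17]. Put $r_i=\log\lambda_i$. Then $\mathrm{dist}(\mathbf X,\mathbf I)=|\mathbf r|$, and $[d\mathbf X]$ is sent to

$$c_n\prod_{i<j}\frac{\lambda_j-\lambda_i}{\sqrt{\lambda_i\lambda_j}}\,d\mathbf r=c_n\prod_{i<j}2\sinh\frac{r_j-r_i}{2}\,d\mathbf r,\qquad r_1<\dots<r_n. \tag{2.1}$$

For $\mathbf M\in P_n$ and $\omega>0$, the generalized normal distribution is

$$dP(\mathbf X;\mathbf M,\omega^2)=\frac1Z\exp\Big(-\frac{\mathrm{dist}^2(\mathbf X,\mathbf M)}{2\omega^2}\Big)[d\mathbf X]. \tag{2.2}$$

Its Karcher expectation is the minimizer of $\mathbf Y\mapsto\int\mathrm{dist}^2(\mathbf X,\mathbf Y)\,dP$, and its variance $\mathrm{Var}(\mathbf X)$ is the minimum value.

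### 2.2. Reduction to a Standard Gaussian

Define $\boldsymbol\rho\in\mathbb R^n$ by $\rho_i=i-(n+1)/2$. Then

$$\rho_j-\rho_i=j-i,\qquad \frac12\sum_{i<j}(r_j-r_i)=\langle\boldsymbol\rho,\mathbf r\rangle,\qquad |\boldsymbol\rho|^2=\frac{n^3-n}{12}.$$

Let $\psi(s)=\max(1-e^{-s},0)$, so that $0\le\psi(s)\le\min(1,|s|)$. For $s>0$ we have $2\sinh(s/2)=e^{s/2}\psi(s)$, and for $s\le0$ we have $\psi(s)=0$. Hence the measure in Eq. 2.1, including its ordering constraint, equals

$$c_n\,e^{\langle\boldsymbol\rho,\mathbf r\rangle}\prod_{i<j}\psi(r_j-r_i)\,d\mathbf r\qquad\text{on all of }\mathbb R^n.$$

Now substitute $\mathbf r=\omega^2\boldsymbol\rho+\omega\mathbf y$. This completes the square,

$$-\frac{|\mathbf r|^2}{2\omega^2}+\langle\boldsymbol\rho,\mathbf r\rangle=\frac{\omega^2|\boldsymbol\rho|^2}{2}-\frac{|\mathbf y|^2}{2},$$

and turns the product into

$$H_\omega(\mathbf y)=\prod_{i<j}\psi\big(\omega^2(j-i)+\omega(y_j-y_i)\big)\in[0,1]. \tag{2.3}$$

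Write $\mathbb E$ for expectation over a standard normal vector $\mathbf y\in\mathbb R^n$. For every measurable $f\ge0$ we have obtained

$$\int_{P_n}f(\mathrm{dist}(\mathbf X,\mathbf M))\,e^{-\mathrm{dist}^2(\mathbf X,\mathbf M)/2\omega^2}[d\mathbf X]=c_n(2\pi\omega^2)^{n/2}e^{\omega^2|\boldsymbol\rho|^2/2}\;\mathbb E\big[f(|\omega^2\boldsymbol\rho+\omega\mathbf y|)\,H_\omega(\mathbf y)\big]. \tag{2.4}$$

The computation was made for $\mathbf M=\mathbf I$. As in [5, 10], the congruence by $\mathbf M^{-1/2}$ shows that the left side is the same for every $\mathbf M$.

The first consequences of Eq. 2.4 are proved in Appendix A.

**Theorem 2.1.** *For each $\omega>0$, the factor $Z$ in Eq. 2.2 is positive, finite and independent of $\mathbf M$.*

**Corollary 2.2.** *For i.i.d. samples from Eq. 2.2, the maximum likelihood estimate of $\mathbf M$ is their Karcher mean.*

### 2.3. Mean and Variance

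The center of the distribution is identified in Appendix B.

**Theorem 2.3.** *The unique Karcher expectation of $dP(\mathbf X;\mathbf M,\omega^2)$ is $\mathbf M$.*

The variance is therefore the ratio of the cases $f(s)=s^2$ and $f=1$ of Eq. 2.4:

$$\boxed{\ \mathrm{Var}(\mathbf X)=\frac{\mathbb E\big[\,|\omega^2\boldsymbol\rho+\omega\mathbf y|^2\,H_\omega(\mathbf y)\big]}{\mathbb E\big[H_\omega(\mathbf y)\big]}\ } \tag{2.5}$$

The main results are the two limits of this ratio, proved in Appendices C and D.

**Theorem 2.4.** *For every $n\ge1$ and $\mathbf M\in P_n$,*

$$\lim_{\omega\to0}\frac{\mathrm{Var}(\mathbf X)}{\omega^2}=\frac{n(n+1)}2.$$

**Theorem 2.5.** *For every $n\ge1$ and $\mathbf M\in P_n$,*

$$\lim_{\omega\to\infty}\frac{\mathrm{Var}(\mathbf X)}{\omega^4}=\frac{n^3-n}{12}.$$

## 3. The Tracking Energy on $P_n\times P_n$

Fix $\mathbf g,\mathbf h\in GL(n)$, parameters $\omega,\varphi>0$, observations $\mathbf Y_k,\mathbf Y_{k-1}\in P_n$ and an earlier state $\mathbf X_{k-2}\in P_n$. The filter of [5] updates its state by minimizing

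$$\begin{aligned}E_k(\mathbf X_k,\mathbf X_{k-1})={}&\varphi^{-2}\mathrm{dist}^2(\mathbf h^{-1}\mathbf Y_k\mathbf h^{-t},\mathbf X_k)+\omega^{-2}\mathrm{dist}^2(\mathbf g\mathbf X_{k-1}\mathbf g^t,\mathbf X_k)\\&+\varphi^{-2}\mathrm{dist}^2(\mathbf h^{-1}\mathbf Y_{k-1}\mathbf h^{-t},\mathbf X_{k-1})+\omega^{-2}\mathrm{dist}^2(\mathbf X_{k-1},\mathbf g\mathbf X_{k-2}\mathbf g^t).\end{aligned}$$

**Theorem 3.1.** *The function $E_k$ is geodesically convex on $P_n\times P_n$.*

In [5] this is deduced from the convexity of the distance between two geodesics, which is cited. Appendix E proves that convexity directly from the inequality $(a+b)^2\ge4ab$. The route through the matrix square root is known [6] (see also [3, Chapter 6]), and we claim no novelty for it.

## 4. Discussion and Conclusion

The simplification concerns the variance limits and the finiteness of $Z$. The three separate arguments in Appendices A, C and D of [5] are replaced by three properties of the weight $H_\omega$:

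- It is at most $1$, which gives the finiteness of $Z$.
- After division by $\omega^m$, it tends to a homogeneous function of degree $m$ as $\omega\to0$, which gives the constant $n+m$.
- It tends to $1$ as $\omega\to\infty$, which gives the constant $|\boldsymbol\rho|^2$.

No sums over permutations, signed mixtures, higher-order expansions or Pfaffians occur. Since Eq. 2.5 expresses the variance itself, there is also no need to differentiate an asymptotic formula for $Z$.

The formula yields more than the leading term. For fixed $n$, the remark in Appendix D shows that

$$\mathrm{Var}(\mathbf X)=\frac{n^3-n}{12}\,\omega^4+n\omega^2+O\big(\omega^3e^{-\omega^2/8}\big),\qquad\omega\to\infty. \tag{4.1}$$

For $n=2$ this agrees with the closed form in [5, Eq. 2.12].

The proof of Theorem 2.3 uses the same inversion symmetry as [5]. We combine it with the familiar pairing argument for the center of a symmetric distribution, so the uniqueness theorem for Karcher means is not needed. Symmetry arguments for such centers on general symmetric spaces appear in [4, 7].

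## Appendix A. Proof of Theorem 2.1 and Corollary 2.2

**Theorem 2.1.** *$Z$ is positive, finite and independent of $\mathbf M$.*

**Proof.** Take $f=1$ in Eq. 2.4. The left side is $Z$, the integral of a positive function. The right side does not involve $\mathbf M$, and it is finite because $H_\omega\le1$. ∎

**Corollary 2.2.** *The maximum likelihood estimate of $\mathbf M$ is the Karcher mean.*

**Proof.** The negative log-likelihood of $N$ samples is $N\log Z+\sum_i\mathrm{dist}^2(\mathbf X_i,\mathbf M)/2\omega^2$. Only the sum depends on $\mathbf M$, and its minimizer is by definition the Karcher mean. ∎

## Appendix B. Proof of Theorem 2.3

**Theorem 2.3.** *$\mathbf M$ is the unique Karcher expectation.*

**Proof.** By invariance, assume $\mathbf M=\mathbf I$. The function $F(\mathbf Y)=\int\mathrm{dist}^2(\mathbf X,\mathbf Y)\,dP$ is finite by Eq. 2.4 and the triangle inequality. Since inversion preserves $P$,

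$$F(\mathbf Y)-F(\mathbf I)=\int\Big(\frac{a^2+b^2}{2}-\mathrm{dist}^2(\mathbf X,\mathbf I)\Big)dP,\qquad a=\mathrm{dist}(\mathbf X,\mathbf Y),\quad b=\mathrm{dist}(\mathbf X^{-1},\mathbf Y).$$

The integrand is nonnegative because $a+b\ge\mathrm{dist}(\mathbf X,\mathbf X^{-1})=2\,\mathrm{dist}(\mathbf X,\mathbf I)$. It is continuous and equals $\mathrm{dist}^2(\mathbf I,\mathbf Y)$ at $\mathbf X=\mathbf I$. As $P$ has a positive density, $F(\mathbf Y)>F(\mathbf I)$ whenever $\mathbf Y\ne\mathbf I$. ∎

## Appendix C. Proof of Theorem 2.4

**Theorem 2.4.** *$\mathrm{Var}(\mathbf X)/\omega^2\to n(n+1)/2$ as $\omega\to0$.*

**Proof.** As $\omega\to0$, Eq. 2.3 gives

$$\omega^{-m}H_\omega(\mathbf y)\to D(\mathbf y)=\prod_{i<j}\max(y_j-y_i,0).$$

For $\omega\le1$, the bound $\psi(s)\le|s|$ gives $\omega^{-m}H_\omega(\mathbf y)\le(n+2|\mathbf y|)^m$. Dominated convergence in Eq. 2.5 then yields

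$$\frac{\mathrm{Var}(\mathbf X)}{\omega^2}=\frac{\mathbb E[\,|\omega\boldsymbol\rho+\mathbf y|^2\,\omega^{-m}H_\omega]}{\mathbb E[\omega^{-m}H_\omega]}\longrightarrow\frac{\mathbb E[\,|\mathbf y|^2D]}{\mathbb E[D]},$$

where $\mathbb E[D]>0$. Since $D$ is homogeneous of degree $m$, the angular integrals cancel in spherical coordinates. The limit is

$$\frac{\int_0^\infty s^{n+m+1}e^{-s^2/2}\,ds}{\int_0^\infty s^{n+m-1}e^{-s^2/2}\,ds}=n+m=\frac{n(n+1)}2.\qquad∎$$

## Appendix D. Proof of Theorem 2.5

**Theorem 2.5.** *$\mathrm{Var}(\mathbf X)/\omega^4\to(n^3-n)/12$ as $\omega\to\infty$.*

**Proof.** For fixed $\mathbf y$, every argument of $\psi$ in Eq. 2.3 tends to $+\infty$, so $H_\omega(\mathbf y)\to1$. Also $0\le H_\omega\le1$, and $|\boldsymbol\rho+\mathbf y/\omega|\le|\boldsymbol\rho|+|\mathbf y|$ for $\omega\ge1$. Dominated convergence in Eq. 2.5 yields

$$\frac{\mathrm{Var}(\mathbf X)}{\omega^4}=\frac{\mathbb E[\,|\boldsymbol\rho+\mathbf y/\omega|^2H_\omega]}{\mathbb E[H_\omega]}\longrightarrow|\boldsymbol\rho|^2=\frac{n^3-n}{12}.\qquad∎$$

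**Remark (proof of Eq. 4.1, not needed above).** The argument $S_{ij}$ of $\psi$ in Eq. 2.3 is normal, with mean $\omega^2(j-i)\ge\omega^2$ and variance $2\omega^2$. Since $1-\psi(s)=\min(1,e^{-s})\le e^{-s/2}$,

$$\varepsilon:=\mathbb E[1-H_\omega]\le\sum_{i<j}\mathbb E\big[e^{-S_{ij}/2}\big]\le m\,e^{-\omega^2/4}.$$

The variable $Q=|\omega^2\boldsymbol\rho+\omega\mathbf y|^2$ has mean $|\boldsymbol\rho|^2\omega^4+n\omega^2$ and variance $4|\boldsymbol\rho|^2\omega^6+2n\omega^4$. By Eq. 2.5, the Cauchy–Schwarz inequality and $(1-H_\omega)^2\le1-H_\omega$,

$$|\mathrm{Var}(\mathbf X)-\mathbb EQ|=\frac{\big|\mathbb E[(Q-\mathbb EQ)(1-H_\omega)]\big|}{1-\varepsilon}\le\frac{\sqrt{(4|\boldsymbol\rho|^2\omega^6+2n\omega^4)\,\varepsilon}}{1-\varepsilon}=O\big(\omega^3e^{-\omega^2/8}\big).$$

## Appendix E. Proof of Theorem 3.1

**Theorem 3.1.** *$E_k$ is geodesically convex on $P_n\times P_n$.*

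**Proof.** The differential of the bijection $\mathbf X\mapsto\mathbf X^2$ of $P_n$ is $\mathbf U\mapsto\mathbf X\mathbf U+\mathbf U\mathbf X$. In an orthonormal basis where $\mathbf X=\mathrm{diag}(x_i)$,

$$\|\mathbf X\mathbf U+\mathbf U\mathbf X\|^2_{\mathbf X^2}=\sum_{i,j}\frac{(x_i+x_j)^2}{x_i^2x_j^2}\,u_{ij}^2\ \ge\ 4\sum_{i,j}\frac{u_{ij}^2}{x_ix_j}=4\|\mathbf U\|_{\mathbf X}^2.$$

So the square root map is smooth and multiplies the length of every curve by at most $1/2$.

Let $\mathbf A\#\mathbf B=\mathbf B\#\mathbf A$ denote the geodesic midpoint. We have $\mathbf I\#\mathbf B=\mathbf B^{1/2}$, and a congruence moves any $\mathbf A$ to $\mathbf I$. Hence $\mathrm{dist}(\mathbf A\#\mathbf B,\mathbf A\#\mathbf D)\le\frac12\mathrm{dist}(\mathbf B,\mathbf D)$. Applying this twice, with $\mathbf A\#\mathbf D$ as the intermediate point, gives

$$\mathrm{dist}(\mathbf A\#\mathbf B,\mathbf C\#\mathbf D)\le\tfrac12\mathrm{dist}(\mathbf A,\mathbf C)+\tfrac12\mathrm{dist}(\mathbf B,\mathbf D).$$

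Thus, for any geodesics $\gamma_1,\gamma_2$, possibly constant, the continuous function $t\mapsto\mathrm{dist}(\gamma_1(t),\gamma_2(t))$ is midpoint convex and therefore convex. It is nonnegative, so its square is convex too.

A geodesic of $P_n\times P_n$ is a pair of geodesics of $P_n$, and congruences preserve geodesics. Along such a pair, each of the four terms of $E_k$ is a positive multiple of one of these squares, so their sum is convex. ∎
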